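\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xb}{\overline{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\za}{z_{\mathrm{aff}}}
\newcommand{\ii}{\mathrm{i}}

\title{\textbf{Global Minimizers of $\ell^p$-Regularized Objectives Recover Sparse\\ ReLU Networks from Nearly the Fewest Possible Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
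\maketitle

\begin{abstract}
Nakhleh and Nowak showed that minimizing the $\ell^p$ path norm of a single-hidden-layer ReLU network gives a sparsest interpolant once $p$ is below a data-dependent threshold. Their result does not say whether any $p$ chosen in advance works, or whether the minimizer is the network that produced the data. We answer both questions for Gaussian inputs. Suppose the labels come from a network with $s$ nonzero weights and biases in dimension $d$, whose neurons satisfy explicit separation and spread conditions, and in which each input feeds at most polylogarithmically many neurons. Then for \emph{every fixed} $0<p<1$, a sample of size $s\cdot\mathrm{polylog}(sd)$ forces every global minimizer, at any width, to be that network. One sample serves all such networks, and recovery is stable under label noise. For $p=1-1/\log s$, a given network is recovered from $s\cdot\mathrm{polylog}(sd)$ samples with no restriction on its connectivity or its number of neurons. Fewer than $s$ samples never suffice, and for $p=1$ exact recovery fails at every sample size. For almost every choice of the planted weights, the recovered network is also a sparsest interpolant.
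\end{abstract}

\section{Introduction}
A wide neural network can fit a finite dataset in many ways, and one reason to prefer a sparse fit is the belief that a sparse network generated the data. For linear models, compressed sensing turns this belief into a theorem. An $s$-sparse vector in $\R^d$ is the unique minimum-$\ell^p$ solution of about $s\log d$ random equations, for any $0<p\le 1$. The regularizer is chosen without looking at the data, and the number of equations is close to the number of unknowns.

For ReLU networks, \citet{NN} proposed minimizing the $\ell^p$ path norm with $0<p<1$. They proved that every dataset has a threshold $p^*$ below which all minimizers are sparsest interpolants. Their threshold is defined through the vertices of a very large polytope, and they leave its efficient estimation open. They also point out that the linear theory does not carry over readily, because the features of a network are learned. Only for univariate inputs do they give a condition on the data under which every $p<1$ succeeds.

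In this paper we prove a compressed sensing theorem for their objective. The trained network may have any width and any weights, and nothing about the support of the planted network is known to it. Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Exact recovery with a data-independent $p$.} For each fixed $0<p<1$, $s\cdot\mathrm{polylog}(sd)$ Gaussian samples suffice to recover all regular $s$-sparse networks of polylogarithmic fan-out simultaneously (Theorem~\ref{th:exact}). The sample size can be far below the input dimension, and the number of neurons can be proportional to $s$.
\item \textbf{Nearly linear sample complexity for every regular network.} With no assumption on fan-out, $s^{2/p-1}\cdot\mathrm{polylog}(sd)$ samples suffice. For $p=1-1/\log s$ this is nearly linear in $s$, even for dense networks with many more neurons than inputs (Corollary~\ref{cor:dense}).
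\item \textbf{Stability, optimality, and sparsity.} The error in the weights is at most proportional to the label noise (Theorem~\ref{th:stable}). Recovery is impossible with fewer than $s$ samples and impossible for $p=1$. For generic planted weights, the recovered network is a sparsest interpolant (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Related work}
\paragraph{Recovery by $\ell^p$ minimization in linear models:} Our results are modeled on those of \citet{CT} for $p=1$ and of \citet{CS} and \citet{FL} for $p<1$. We follow the outline of the null space argument \citep{GN}. The usual restricted isometry proofs are unavailable here, since a network may contain nearly parallel neurons with large weights that almost cancel.

\paragraph{Sparsest ReLU interpolants:} The objective we study is due to \citet{NN}. \citet{LLS} compute sparsest interpolants with bounded weights by integer programming. \citet{DB} and \citet{DBC} show that minimizers of convex path norm penalties have finitely many neurons, and the former ask for a compressed sensing analysis of when these minimizers are sparsest. These works do not bound the number of samples needed to recover a planted network.

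\paragraph{Recovery of planted networks:} For weight decay, \citet{WHCP} find sharp sample thresholds for one planted neuron and deterministic conditions for several. \citet{AS} treat orthogonal neurons with positive output weights, using a number of samples polynomial in the width and the dimension. Three works exploit sparse input weights. \citet{Oymak} analyzes projected gradient descent started near the planted network. \citet{FP} analyze iterative hard thresholding over an enumerated family of activation patterns, assuming that any two of them differ on a constant fraction of the sample. \citet{LWD} prove stable reconstruction by an $\ell^1$ estimator from a sample logarithmic in $d$, with constants polynomial in the sparsity. To our knowledge, no earlier result gives exact recovery by a global minimizer of unrestricted width from a sample nearly linear in $s$.

\paragraph{Techniques:} Reading neurons off the second derivative of a network follows \citet{SESS}. Separating near from far atoms with localized test functions comes from super-resolution \citep{CF}, and was used for ReLU networks by \citet{ZGJ}. Lemma~\ref{lem:gen} combines a count of activation patterns with the norm-based methods of \citet{Bartlett} and \citet{NTS}. The way we use it is related to the small-ball method of \citet{Mendelson}.

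\section{Recovery by $\ell^p$-regularized neural networks}\label{sec:main}
We consider networks $f(x)=\sum_{j=1}^K v_j(u_j^\top\xb)_+$ on $\R^d$, where $\xb:=[x^\top,1]^\top$ and the last entry of $u_j\in\R^{d+1}$ is a bias. The $\ell^p$ path norm of the parameters is $\Omega_p(f):=\sum_j\|v_ju_j\|_p^p$, and $\Omega_0(f):=\sum_j\|v_ju_j\|_0$. By homogeneity we always discard inactive neurons and take $v_j\in\{\pm1\}$. The problem of \citet{NN} is
\begin{equation}\label{opt}
\argmin_f\ \Omega_p(f)\quad\text{subject to } f(x_i)=y_i,\quad i=1,\dots,N.
\end{equation}
Throughout, $x_1,\dots,x_N$ are independent standard Gaussian vectors, $N\ge3$, and $\|\cdot\|$ is the Euclidean norm. The labels are $y_i=f^*(x_i)$ for a \emph{planted network}
\[
f^*(x)=\sum_{k=1}^r v_k^*(w_k^\top\xb)_+,\qquad w_k=a_kh_k,\qquad h_k=[n_k^\top,-\tau_k]^\top,
\]
with $v_k^*=\pm1$, $a_k>0$ and $\|n_k\|=1$. The width $K\ge r$ in \eqref{opt} is arbitrary. Let $S_k:=\supp(n_k)$ and $s_k:=|S_k|$. The \emph{sparsity} of $f^*$ is $s:=\Omega_0(f^*)$. Its \emph{fan-out} is $\rho:=\max_{i\le d}|\{k:i\in S_k\}|$, to which biases do not contribute.

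For $\kappa\ge3$, we call $f^*$ \emph{$\kappa$-regular} if the following hold for all $k\ne l$.
\begin{enumerate}[label=(R\arabic*)]
\item \emph{Bounded offsets:} $|\tau_k|\le\sqrt{\log\kappa}$.
\item \emph{Separation:} the lines $\R w_k$ and $\R w_l$ meet at an angle of at least $1/\kappa$.
\item \emph{Spread:} the set $G_k:=\{i:|n_{k,i}|\ge1/(\kappa\sqrt{s_k})\}$ has at least $s_k/\kappa$ elements.
\end{enumerate}
Every planted network with distinct kink hyperplanes is $\kappa$-regular for some $\kappa$. The signs $v_k^*$, the scales $a_k$ and the smallest nonzero weight are unrestricted, and the $n_k$ need not be linearly independent.

\subsection{Exact and stable recovery}
We call $f$ a \emph{copy} of $f^*$ if $f=f^*$ on all of $\R^d$ and $f$ has exactly $r$ neurons, which after reordering satisfy $v_k=v_k^*$ and $u_k=\pm w_k$. The sign cannot be removed in general, because reversing several neurons can leave the function unchanged. Put
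\[
Q:=\frac{\kappa\log(dN)}{p(1-p)}.
\]

\begin{theorem}\label{th:exact}
There is an absolute constant $C$ such that the solutions to \eqref{opt} are exactly the copies of $f^*$ in each of the following situations.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-1/(dN)$, simultaneously for all $0<p<1$ and all $\kappa$-regular $f^*$ with
\[N\ge(\rho Q)^{C/p}\,s.\]
\item For any one $\kappa$-regular $f^*$, with probability at least $1-1/(dN)$, simultaneously for all $0<p<1$ with
\[N\ge Q^{C/p}\,s^{2/p-1}.\]
\end{enumerate}
\end{theorem}

For example, let each of $r$ neurons have Gaussian weights on $q\ge C\log d$ randomly chosen inputs, with $rq\le d$ and $|\tau_k|\le1$. Standard tail bounds give $\kappa=O(1)$ and $\rho=O(\log d)$ with high probability. Part (a) then shows that $p=1/2$, or any other fixed $p<1$, recovers the network from $s\cdot\mathrm{polylog}(d)$ samples. Part (b) covers networks of large fan-out. For $p=1-1/\log s\ge1/2$ we have $s^{2/p-1}\le e^4s$, which gives the following.

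\begin{corollary}\label{cor:dense}
Let $f^*$ be $\kappa$-regular with $s\ge8$, and let $p=1-1/\log s$. If $N\ge(\kappa\log(dN))^{C}s$ for a suitable absolute constant $C$, then with probability at least $1-1/(dN)$ the solutions to \eqref{opt} are exactly the copies of $f^*$.
\end{corollary}

In particular, a dense network with $r$ neurons and bounded $\kappa$ is recovered from $rd\cdot\mathrm{polylog}(rd)$ samples, for any $r$ and any output signs.

Theorem~\ref{th:exact} follows from a stability estimate. A \emph{matching} assigns to each $k$ in a set $\cM\subseteq\{1,\dots,r\}$ a different neuron $j(k)$ of $f$ with $v_{j(k)}=v_k^*$, together with a sign. Its \emph{residuals} are the vectors $z_k:=\pm u_{j(k)}-w_k$ for $k\in\cM$, with the chosen signs, and the weight vectors of all unmatched neurons of $f$ and of $f^*$. We write $\sum_z$ for a sum over all residuals. Let $\dist_p(f,f^*)$ be the minimum of $\sum_z\|z\|_p^p$ over all matchings.

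\begin{theorem}\label{th:stable}
In either situation of Theorem~\ref{th:exact}, every network $f$ with $\Omega_p(f)\le\Omega_p(f^*)$ satisfies
\[
\dist_p(f,f^*)\le(\rho Q)^{C}\,s^{1-p/2}\,\max_{i\le N}|f(x_i)-f^*(x_i)|^p .
\]
\end{theorem}

Suppose each label is perturbed by at most $\eta$, and $\Omega_p$ is minimized subject to fitting the labels within $\eta$. Then $f^*$ is feasible, so the bound applies with the maximum replaced by $(2\eta)^p$. Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Optimality and sparsity of solutions}
\begin{proposition}\label{prop:sharp}
The following hold almost surely for a planted network $f^*$ independent of the inputs.
\begin{enumerate}
\item If $N<s$, then $f^*$ is not a local minimizer of \eqref{opt} for any $0<p<1$.
\item If some $w_k$ has at least two nonzero entries, then for every $N$ there is an interpolant $f$ with $r+1$ neurons such that $\Omega_1(f)=\Omega_1(f^*)$, $\Omega_0(f)>s$, and $f\ne f^*$ as functions.
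\item Suppose the $s$ nonzero entries of $w_1,\dots,w_r$ have a joint density. If $f^*$ solves \eqref{opt} for some $0<p<1$, then it solves \eqref{opt} for $p=0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. By the first statement, Corollary~\ref{cor:dense} is optimal up to logarithmic factors when $\kappa$ is polylogarithmic. So is Theorem~\ref{th:exact}(a) when, in addition, $p$ is fixed and $\rho$ is polylogarithmic. The second statement shows that $p<1$ is necessary, in contrast to linear compressed sensing. The third shows that, for generic planted weights, a $p$ chosen in advance yields a sparsest interpolant, with no need to estimate $p^*$.

\section{A null space property for ReLU networks}\label{sec:nsp}
Let $F:=2(f-f^*)$. We measure $F$ near each kink of $f^*$ and bound these measurements in two ways. If $f$ is no more expensive than $f^*$, the measurements must be large relative to the residuals. If $f$ fits the data, they must be small relative to the residuals.

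From now on, $\E$, $\P$ and $L^q$ refer to a fresh standard Gaussian vector $x$. The letter $C$ denotes absolute constants that may change from line to line. Put
\[
L:=\log(dN),\qquad\gamma:=Q^{-C_0/p},\qquad\nu:=e^{-1/\gamma},\qquad\sigma_k:=s_k^{1-p/2}.
\]
Constants in exponents of $\gamma$ will not depend on $C_0$. Since $Q\ge12$ and $Q\ge(\log N)/p$, we can fix the absolute constant $C_0$ so large that, for each of the finitely many $C$ for which it is needed,
\begin{equation}\label{eq:small}
\gamma\le\gamma^p\le\frac{1-p}{100\kappa^3},\qquad\gamma^{-C}\nu\le N^{-3/p}.
\end{equation}

\subsection{Generalization of compressible networks}
The first lemma says that a network which is small on the sample is small at most points, provided all but a few of its weights have small total mass. The few exceptional weights may be arbitrarily large.

\begin{lemma}\label{lem:gen}
Fix $b_1,\dots,b_{r_0}\in\R^{d+1}$ with $0\le r_0\le N$, and put $b_j:=0$ for $j>r_0$. With probability at least $1-1/(dN)$, the following holds for all $m,R\ge0$ and $\eta>0$. Let
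\[
F(x)=\sum_j\big[\phi_j((b_j+z_j'+z_j'')^\top\xb)-\phi_j(b_j^\top\xb)\big]
\]
be a finite sum with each $\phi_j(t)\in\{t,|t|,-|t|\}$. Suppose that $\sum_j\|z_j'\|_0\le m$, $\sum_j\|z_j''\|_1\le R$ and $\max_i|F(x_i)|\le\eta/10$. Then
\[
\P(|F|>\eta)\le\frac{CL^4}{N}\Big(1+m+\frac{R^2}{\eta^2}\Big).
\]
\end{lemma}
See Appendix~\ref{app:gen} for the proof.

\subsection{Local measurements and the cost of splitting a neuron}
Write $u^\circ$ for the first $d$ entries of $u\in\R^{d+1}$. Relative to the planted neuron $k$, decompose
\[
u=\alpha h_k+u',\qquad\alpha:=n_k^\top u^\circ,\qquad u'=[u_\perp^\top,\beta]^\top,\qquad q:=\|u_\perp\|.
\]
Here $u_\perp\perp n_k$ and $\beta=u_{d+1}+\tau_k\alpha$. Let $\cC_k:=\{u:\|u'\|<\gamma\alpha\}$, a narrow convex cone around $w_k$. By (R2), the $2r$ cones $\pm\cC_k$ are disjoint.

\begin{lemma}\label{lem:test}
There are functions $\Lambda_k:\R^d\to\R^{d+1}$ such that $m_k(F):=\E[\Lambda_kF]$ and $A_k(u):=m_k(|u^\top\xb|)$ have the following properties.
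\begin{enumerate}[label=(\roman*)]
\item $m_k$ vanishes on affine functions, and $A_k(u)=\chi u+\xi e_{d+1}$ for scalars with $|\chi|\le1$ and $|\xi|\le q$. If $\alpha>0$, then $\alpha(1-\chi)\le2\gamma^{-4}\|u'\|$. In particular, $A_k(w_k)=w_k$.
\item $\|A_k(u)\|\le\nu\|u\|$ for $u\notin\pm\cC_k$, and $\|A_k(u)-A_k(w_l)\|\le\nu\|u-w_l\|$ for $u\in\cC_l$, $l\ne k$.
\item If $\lambda=\sum_kb_k^\top\Lambda_k$ with $\sum_k\|b_k\|^2=1$, then $\|\lambda\|_{L^2}\le\gamma^{-C}$ and $\|\lambda\|_{L^4}\le\sqrt\rho\,\gamma^{-C}$.
\item If $I\subseteq\{1,\dots,d\}$ and $\|(n_k)_{I^c}\|\ge\gamma$, then $\|\E[b^\top\Lambda_k\mid x_I]\|_{L^2}\le\nu\|b\|$ for all $b$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:test}. Roughly, $m_k(F)$ averages the jumps in the gradient of $F$ near the hyperplane $n_k^\top x=\tau_k$, along random lines in direction $n_k$. Given a matching, define the size of the residuals and of the measurements by
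\[
Z:=\sum_z\|z\|_p^p+\sum_{k\in\cM}\sigma_k\|z_k\|^p,\qquad M:=\sum_{k=1}^r\sigma_k\|m_k(F)\|^p.
\]

\begin{lemma}\label{lem:cone}
There is an absolute constant $C_1$ such that, whenever $\Omega_p(f)\le\Omega_p(f^*)$, some matching has $M\ge\gamma^{C_1p}Z$.
\end{lemma}

The proof, in Appendix~\ref{app:cone}, is where $p<1$ is needed. By (R3), any two neurons in $\cC_k$ share many large coordinates. Strict subadditivity of $t\mapsto t^p$ therefore charges $f$ for every neuron in $\cC_k$ after the first.

\subsection{Measurements of networks that fit the data}
\begin{lemma}\label{lem:null}
In either situation of Theorem~\ref{th:exact}, for every network $f$ and every matching,
\[
M<\gamma^{C_1p}Z\qquad\text{or}\qquad Z\le(\rho Q)^Cs^{1-p/2}\Delta^p,\qquad\text{where }\Delta:=\max_{i\le N}|F(x_i)|.
\]
\end{lemma}

The proof is in Appendix~\ref{app:null}. In situation (b) it suffices to bound $\|F\|_{L^2}$. This is too lossy for situation (a), because $\ell^p$ charges little for large weights, and these can build tall spikes that miss the sample. We instead condition on the few inputs that carry large residuals. This removes the spikes and, when the fan-out is small, spoils few of the measurements. We then integrate over the threshold that defines ``large.''

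\section{Conclusion and Discussion}
For Gaussian data generated by a regular sparse network, minimizing the $\ell^p$ path norm with a data-independent $p<1$ recovers that network exactly and stably. The number of samples is optimal up to logarithmic factors in two regimes: any fixed $p$ with small fan-out, and $p=1-1/\log s$ with any fan-out.

Like those of \citet{NN}, our results concern global minimizers and do not show that an efficient algorithm finds them. We have not optimized the exponents of the logarithms, and the bounds deteriorate as $p\downarrow0$. We do not know whether a nearly linear sample suffices when $p$ is fixed and the fan-out is large. Non-Gaussian inputs and deeper planted networks are also not covered by our analysis.

\newpage
\appendix
\section{Proofs of main results}

\subsection{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
A class of real functions \emph{shatters} a finite set with margin $c$ if there are levels, one for each point, such that every above/below pattern is realized by some function at distance at least $c$ from the levels. We use the following consequence of Lemma~3.5 of \citet{ABCH}. If a class of functions from $n$ points to $[-H,H]$, $H\ge1$, shatters no more than $n_0$ points with margin $1/16$, then it is covered by $\exp(C(1+n_0)\log^2(2nH))$ sup-norm balls of radius $1/4$.

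\begin{proof}
Dividing by $\eta$, we may take $\eta=1$, provided that we allow the vectors $b_j$ to be replaced by $\theta b_j$ for an arbitrary common $\theta>0$. It suffices to treat integers $1\le m,R\le N$, each pair with failure probability at most $(dN)^{-3}$. Put $B:=4\sqrt L$ and $\mathcal X:=\{x:\|\xb\|_\infty\le B\}$, so that $\P(\mathcal X^c)\le1/N$.

We claim that, on any $n\le2N$ points $x_i$ of $\mathcal X$, the functions $F$ clipped to $[-1,1]$ are covered by $\exp(CL^4(m+R^2))$ sup-norm balls of radius $0.3$.

\paragraph{Discretizing the large weights.} After reordering the terms with $j>r_0$, we have $b_j=z_j'=0$ for $j>2N$. Fix the $m$ positions at which $z'$ may be nonzero, and fix $\phi_j$ for the terms containing them. There are $e^{CLm}$ choices. With $o_j(x):=(\theta b_j+z_j')^\top\xb$, write $F=G+D$, where
\[
G:=\sum_j[\phi_j(o_j)-\phi_j(\theta b_j^\top\xb)],\qquad D:=\sum_j[\phi_j(o_j+z_j''^\top\xb)-\phi_j(o_j)].
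\]
Only the terms containing a fixed position contribute to $G$. On $\mathcal X$ we have $|D|\le RB$. The $j$th term of $D$ depends on $o_j$ only through its clipping to $[-RB,RB]$, and is $2$-Lipschitz in $o_j$.

Let $\Gamma$ be the set of multiples of $1/(100N)$ in $[-3RB,3RB]$. Classify the $m+1$ parameters $(\theta,z')$ by the signs of $o_j(x_i)-t$, for $j\le2N$, $i\le n$ and $t\in\Gamma$. On each class, every $G(x_i)$ is linear in the parameters. Subdivide further by the signs of $G(x_i)-t$. Since $P$ affine functions on $\R^{m+1}$ have at most $(2P+1)^{m+1}$ sign patterns, there are $e^{CLm}$ classes in total.

Replacing $(\theta,z')$ by a fixed representative of its class changes $D(x_i)$ by at most $0.04$. It either changes $G(x_i)$ by at most $0.01$ or leaves it on the same side of $[-RB-1,RB+1]$. The clipped value of $F$ therefore changes by at most $0.05$. It remains to cover the functions $D$ at radius $1/4$, with the $o_j$ fixed.

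\paragraph{Covering the small weights.} Take any $n'$ of the points and independent uniform signs $\epsilon_i$. For $j\le2N+1$, each of the three choices of $\phi$, and each positive multiple $t\le R$ of $R/(2N)$, let
\[
Y_{j,\phi,t}:=\frac1t\sup_{\|z\|_1\le t}\Big|\sum_i\epsilon_i\big[\phi(o_j(x_i)+z^\top\xb_i)-\phi(o_j(x_i))\big]\Big|.
\]
The contraction principle \citep[Theorem 4.12]{LT} says that applying $1$-Lipschitz maps that fix $0$ at most doubles such an expected supremum. Hence $\E_\epsilon Y_{j,\phi,t}\le2\E_\epsilon\|\sum_i\epsilon_i\xb_i\|_\infty\le CB\sqrt{n'L}$. Changing one sign changes $Y_{j,\phi,t}$ by at most $2B$. There are $O(N^2)$ of these variables, so the bounded differences inequality gives $\E_\epsilon\max Y_{j,\phi,t}\le CB\sqrt{n'L}$.

Round $\|z_j''\|_1$ up to a multiple of $R/(2N)$ for $j\le2N$. For $j>2N$, use $o_j=0$ and homogeneity. This gives
\[
\E_\epsilon\sup_D\Big|\sum_i\epsilon_iD(x_i)\Big|\le2R\,\E_\epsilon\max Y_{j,\phi,t}\le CRL\sqrt{n'}.
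\]
If the $n'$ points are shattered with margin $1/16$, the left side is at least $n'/16$, so $n'\le CR^2L^2$. The covering bound quoted above now proves the claim.

\paragraph{Symmetrization.} Let $\varepsilon:=C'L^4(m+R^2)/N$. Suppose some $F$ has $|F|\le0.1$ on the sample and $\P(|F|>1,\ x\in\mathcal X)>\varepsilon$. With probability at least $1/2$, a second independent sample of size $N$ then has at least $\varepsilon N/2$ points of $\mathcal X$ at which $|F|>1$.

Pair the two samples, condition on the unordered pairs, and cover the class on those points that lie in $\mathcal X$. Consider the set where the center covering $F$ exceeds $1/2$ in absolute value. It has at least $\varepsilon N/2$ points, all from the second sample. For a fixed center, this has conditional probability at most $2^{-\varepsilon N/2}$. The failure probability is thus at most $2\exp(CL^4(m+R^2))2^{-\varepsilon N/2}$, which is at most $(dN)^{-3}$ for large $C'$.
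\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}
\begin{proof}
Let $\delta:=\gamma^2$ and $\omega:=\gamma^{-4}$, let $\varphi$ be the standard normal density, and put
\[
\Psi(t):=\cos(\omega t)e^{-t^2/(2\delta^2)},\qquad\psi_k(t):=-\frac{\Psi'(t-\tau_k)}{2\varphi(t)},\qquad\tilde\psi_k(t):=-\frac{(t\,\Psi(t-\tau_k))''}{2\varphi(t)}.
\]
Writing $t=n_k^\top x$, define $\Lambda_k$ by
\begin{equation}\label{eq:Lambda}
b^\top\Lambda_k(x):=\psi_k(t)\,b^{\circ\top}x-\psi_k'(t)\,b^{\circ\top}n_k+\tilde\psi_k(t)\,b_{d+1}\qquad(b\in\R^{d+1}).
\end{equation}
For Lipschitz $F$, Gaussian integration by parts shows that the first $d$ entries of $m_k(F)$ are $\E[\psi_k(t)\nabla F]$. The last entry is $\E[\tilde\psi_k(t)F]$.

\paragraph{Proof of (i).} Both expectations vanish for affine $F$, by integration by parts in $t$. Now write $u^\top\xb=\alpha(t-\tau_k)+Y$, where $Y:=u'^\top\xb\sim\mathcal N(\beta,q^2)$ is independent of $t$. If $\alpha=0$, then $A_k(u)=0$ and we set $\chi=\xi=0$. Otherwise, the only kink of $|u^\top\xb|$ in $t$ is at $\tau_k-Y/\alpha$. Integrating over $t$ first, and using $Y-\alpha\tau_k=u_{d+1}+Y-\beta$, gives $A_k(u)=\chi u+\xi e_{d+1}$ with
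\[
\chi=\sgn(\alpha)\,\E\Psi(Y/\alpha),\qquad\xi=\sgn(\alpha)\,\E[(Y-\beta)\Psi(Y/\alpha)].
\]
The stated bounds follow from $|\Psi|\le\Psi(0)=1$, $|\Psi'|\le2\omega$ and $\E|Y|\le\|u'\|$.

\paragraph{Proof of (ii).} For $u^\circ\ne0$, evaluating the Gaussian integrals gives
\[
\chi=\frac{\delta\alpha}{\sqrt D}\,e^{-g}\cos\frac{\alpha\beta}{D},\qquad\xi=q^2\frac{\partial\chi}{\partial\beta},\qquad\text{where}\quad D:=\delta^2\alpha^2+q^2,\quad g:=\frac{\beta^2+q^2/\delta^2}{2D}.
\]
So $A_k$ is smooth on $\{u^\circ\ne0\}$ and positively homogeneous. To bound its Jacobian, normalize $\alpha^2+q^2=1$. Then $\delta^2\le D\le1$ and $g\ge\beta^2/2$, and the Jacobian has norm at most $\gamma^{-C}(1+|\beta|)^Ce^{-g}$.

Suppose $u\notin\pm\cC_k$. If $q\ge\delta|\alpha|$, then $D\le2q^2$ and $g\ge1/(4\delta^2)$. Otherwise $D\le2\delta^2\alpha^2$, and $g\ge\|u'\|^2/(4\delta^2\alpha^2)\ge1/(4\gamma^2)$. In both cases the Jacobian has norm at most $\gamma^{-C}e^{-1/(8\gamma^2)}\le\nu$. Integrate it along the segment from $0$ to $u$, or along the segment from $w_l$ to $u$ in the convex cone $\cC_l$. The case $u^\circ=0$ is trivial.

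\paragraph{Localization in space and frequency.} Each $\psi\in\{\psi_k,\psi_k',\tilde\psi_k\}$ is the real part of
\[
P(t-\tau_k)\exp\Big(\ii\omega(t-\tau_k)-\frac{(t-\tau_k)^2}{2\delta^2}+\frac{t^2}2\Big),
\]
where $P$ is a polynomial of degree at most three with coefficients bounded by $\gamma^{-C}$. Write $\psi(t)=\int e^{\ii\zeta t}\hat\psi(\zeta)\,d\zeta$. Completing the square and using (R1) gives
\begin{equation}\label{eq:space}
|\psi(t)|+|\psi'(t)|\le\gamma^{-C}e^{-(t-\tau_k)^2/(4\delta^2)},\qquad|\hat\psi(\zeta)|\le\gamma^{-C}e^{-\delta^2(|\zeta|-\omega)^2/4}.
\end{equation}
Splitting the second integral below at $|\zeta|=\omega/2$, we obtain
\begin{equation}\label{eq:freq}
\int|\hat\psi|\le\gamma^{-C},\qquad\int(1+|\zeta|)\,|\hat\psi(\zeta)|\,e^{-\gamma^2\zeta^2/4}\,d\zeta\le\gamma^{-C}e^{-1/(16\gamma^4)}.
\end{equation}
By \eqref{eq:Lambda}, $b^\top\Lambda_k$ is a sum of three terms $\psi(n_k^\top x)\ell(x)$, with $\ell$ affine and $\|\ell\|_{L^2}\le\|b\|$.

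\paragraph{Proof of (iv).} Integrating out $x_{I^c}$ gives
\[
\big\|\E[e^{\ii\zeta n_k^\top x}\ell\mid x_I]\big\|_{L^2}\le(1+|\zeta|)\,e^{-\zeta^2\|(n_k)_{I^c}\|^2/2}\,\|\ell\|_{L^2}.
\]
The claim follows from \eqref{eq:freq}.

\paragraph{The $L^2$ bound in (iii).} By \eqref{eq:space}, $\|b_k^\top\Lambda_k\|_{L^2}\le\gamma^{-C}\|b_k\|$. Since $r\nu\le1$ when $r\le N$, which we assume throughout, it suffices to show that
\[
|\E[(b_k^\top\Lambda_k)(b_l^\top\Lambda_l)]|\le\nu\|b_k\|\|b_l\|\qquad(k\ne l).
\]
First suppose $\sin\angle(n_k,n_l)\ge\gamma$. Then $\kappa_0:=\zeta n_k+\zeta'n_l$ has norm at least $\gamma|\zeta|$. For affine $\ell,\ell'$ we have $|\E[e^{\ii\kappa_0^\top x}\ell\ell']|\le Ce^{-\|\kappa_0\|^2/4}\|\ell\|_{L^2}\|\ell'\|_{L^2}$, so \eqref{eq:freq} gives the bound.

Otherwise $\|n_k\mp n_l\|\le2\gamma$ for one choice of sign, and (R2) gives $|\tau_k\mp\tau_l|\ge1/(2\kappa)$. The event $|(n_k\mp n_l)^\top x|>1/(4\kappa)$ has probability at most $2e^{-1/(128\kappa^2\gamma^2)}$. Off this event, one of $|n_k^\top x-\tau_k|$ and $|n_l^\top x-\tau_l|$ is at least $1/(8\kappa)$. Use Cauchy--Schwarz on the event and \eqref{eq:space} off it. The result is at most $\gamma^{-C}e^{-1/(256\kappa^2\gamma^2)}\|b_k\|\|b_l\|\le\nu\|b_k\|\|b_l\|$.

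\paragraph{The $L^4$ bound in (iii).} Applying the Gaussian Poincar\'e inequality to $G$ and $G^2$ gives $\|G\|_{L^4}\le C\|\nabla G\|_{L^4}$ whenever $\E G=0$. Also, $\|\sum_kc_kn_k\|^2\le\rho\sum_kc_k^2$ for all scalars $c_k$, by Cauchy--Schwarz in each coordinate. We have $\E\lambda=0$ and
\[
\nabla\lambda=\sum_k\psi_k(n_k^\top x)\,b_k^\circ+\sum_kc_k(x)\,n_k,\qquad\|c_k\|_{L^4}\le\gamma^{-C}\|b_k\|.
\]
By Minkowski's inequality, the second sum has $L^4$ norm at most $\sqrt\rho\,\gamma^{-C}$. The $i$th coordinate of the first sum has mean zero, and its gradient is bounded by $\sqrt\rho\,\gamma^{-C}(\sum_kb_{k,i}^2)^{1/2}$. Its $L^4$ norm therefore obeys a bound of the same form. Summing the squares over $i$, again by Minkowski's inequality, gives $\|\nabla\lambda\|_{L^4}\le\sqrt\rho\,\gamma^{-C}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cone}}\label{app:cone}
Since $2(t)_+=t+|t|$, we have
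\begin{equation}\label{eq:F}
F(x)=\za^\top\xb+\sum_jv_j|u_j^\top\xb|-\sum_kv_k^*|w_k^\top\xb|,\qquad\za:=\sum_jv_ju_j-\sum_kv_k^*w_k.
\end{equation}
Once $\za$ is defined, the signs of the $u_j$ play no further role in this expression.

\begin{proof}
Replace $u_j$ by $-u_j$ whenever $u_j\in-\cC_k$ for some $k$. Let $J_k:=\{j:u_j\in\cC_k\}$, and call the neurons in no $J_k$ \emph{far}. If $J_k\ne\emptyset$, call a member with the largest $\alpha_j$ the \emph{leader}, and give it the index $0$ while $k$ is fixed. Let $\bar S:=S_k\cup\{d+1\}$, and define
\begin{gather*}
g_k:=\sum_{j\in J_k}v_jA_k(u_j)-v_k^*w_k,\qquad X_k:=\sum_{j\in J_k}\|u_j\|_p^p-\|w_k\|_p^p,\\
U_k:=\sigma_k\sum_{j\in J_k\setminus\{0\}}\alpha_j^p,\qquad O_k:=\sum_{j\in J_k}\|(u_j)_{\bar S^c}\|_p^p,\qquad M':=\sum_k\sigma_k\|g_k\|^p.
\end{gather*}

\paragraph{Neurons in $\cC_k$ are spread.} H\"older's inequality gives $\|z_{\bar S}\|_p^p\le2\sigma_k\|z\|^p$ for every vector $z$. For $u\in\cC_k$ we have $\|u\|\le\kappa\alpha$ and $\|A_k(u)\|\le2\kappa\alpha$. Since $q<\gamma\alpha$, the inequality
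\begin{equation}\label{eq:bulk}
|u_i|\ge\frac{\alpha}{2\kappa\sqrt{s_k}}
\end{equation}
fails for at most $4\kappa^2\gamma^2s_k\le s_k/(4\kappa)$ indices $i\in G_k$. Hence
\begin{equation}\label{eq:size}
\frac{\sigma_k\alpha^p}{4\kappa^2}\le\|u_{\bar S}\|_p^p\le2\kappa\sigma_k\alpha^p.
\end{equation}

\paragraph{The cost of splitting.} We claim that
\begin{equation}\label{eq:split}
X_k+3\sigma_k\|g_k\|^p\ge O_k+\gamma^pU_k.
\end{equation}
This is clear if $J_k=\emptyset$. Otherwise, let $\bar u:=\sum_{j\in J_k}v_j\chi_ju_j$ and $\Sigma:=\sum_{j\in J_k}\|(u_j)_{\bar S}\|_p^p$. By concavity, for $a,b\ge0$,
\[
a^p+b^p-(a+b)^p\ge(2-2^p)\min(a,b)^p\ge(1-p)\min(a,b)^p.
\]
In each coordinate, start from $|u_{0,i}|$ and add the other $|u_{j,i}|$ one at a time. For each $j\ne0$, there are at least $s_k/(2\kappa)$ coordinates at which both $u_0$ and $u_j$ satisfy \eqref{eq:bulk}. Thus $\|\bar u_{\bar S}\|_p^p\le\Sigma-(1-p)U_k/(4\kappa^2)$. Separately, subadditivity and \eqref{eq:size} give $\|\bar u_{\bar S}\|_p^p\le\Sigma-(1-|\chi_0|^p)\alpha_0^p/(4\kappa^2)$. Averaging these two bounds and using \eqref{eq:small},
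\begin{equation}\label{eq:ubar}
\|\bar u_{\bar S}\|_p^p\le\Sigma-3\gamma^pU_k-\gamma^p(1-|\chi_0|^p)\alpha_0^p.
\end{equation}

Taking $\perp$ components in the definition of $g_k$ gives $|\chi_0|q_0\le\|g_k\|+\gamma\sum_{j\ne0}\alpha_j$. Write $q_0^p=|\chi_0|^pq_0^p+(1-|\chi_0|^p)q_0^p$ and use $|\xi_j|\le q_j\le\gamma\alpha_j$. This yields
\begin{equation}\label{eq:xi}
\sum_{j\in J_k}|\xi_j|^p\le\|g_k\|^p+2\gamma^pU_k+\gamma^p(1-|\chi_0|^p)\alpha_0^p.
\end{equation}
Now restrict the identity $v_k^*w_k=\bar u+(\sum_jv_j\xi_j)e_{d+1}-g_k$ to $\bar S$. By \eqref{eq:ubar} and \eqref{eq:xi}, $\|w_k\|_p^p\le\Sigma-\gamma^pU_k+3\sigma_k\|g_k\|^p$. This is \eqref{eq:split}.

The hypothesis $\Omega_p(f)\le\Omega_p(f^*)$ is equivalent to
\[
\sum_{\text{far }j}\|u_j\|_p^p+\sum_k\big(X_k+3\sigma_k\|g_k\|^p\big)\le3M'.
\]
By \eqref{eq:split}, each of the four quantities
\begin{equation}\label{eq:four}
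\sum_{\text{far }j}\|u_j\|_p^p,\qquad\sum_kO_k,\qquad\gamma^p\sum_kU_k,\qquad\sum_k(X_k)_+
\end{equation}
is therefore at most $3M'$. It follows that $E_k:=\|g_k\|+2\kappa\sum_{j\in J_k\setminus\{0\}}\alpha_j$ satisfies
\begin{equation}\label{eq:Ek}
\sum_k\sigma_kE_k^p\le\gamma^{-2p}M'.
\end{equation}

\paragraph{The matching.} Let $\cM$ consist of those $k$ with $X_k\le\|w_k\|_p^p$ and $E_k\le\gamma^{10}a_k$. Fix $k\in\cM$. The second condition forces $J_k\ne\emptyset$. The first condition and \eqref{eq:size} give $\alpha_0^p\le16\kappa^3a_k^p$, so $\alpha_0\le a_k/\gamma$. We also have $\|v_0A_k(u_0)-v_k^*w_k\|\le E_k$. The $\alpha$, $\perp$ and $\beta$ components of this vector give
\[
|v_0\chi_0\alpha_0-v_k^*a_k|\le E_k,\qquad|\chi_0|q_0\le E_k,\qquad|\chi_0\beta_0+\xi_0|\le\kappa E_k.
\]
The first inequality implies $\alpha_0\ge a_k/2$ and $|\chi_0|\ge\gamma/2$. Since $|\xi_0|\le q_0$, the other two then imply $\|u_0'\|\le\gamma^{-3}E_k$. By Lemma~\ref{lem:test}(i),
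\[
\alpha_0(1-\chi_0)\le2\gamma^{-7}E_k<\alpha_0.
\]
So $\chi_0>0$, and the first inequality gives $v_0=v_k^*$ and $|\alpha_0-a_k|\le3\gamma^{-7}E_k$. We match $k$ to its leader. The residual $z_k=(\alpha_0-a_k)h_k+u_0'$ has $\|z_k\|\le\gamma^{-8}E_k$.

For $k\in\cM$, the planted neuron $k$ and the neurons in $J_k$ together contribute at most $3\sigma_k\|z_k\|^p+2\kappa U_k+O_k$ to $Z$. For $k\notin\cM$ they contribute $2\|w_k\|_p^p+X_k$. In that case either $\|w_k\|_p^p<X_k$ or, by \eqref{eq:size}, $\|w_k\|_p^p\le2\kappa\sigma_k\gamma^{-10p}E_k^p$. Adding the far neurons and using \eqref{eq:four} and \eqref{eq:Ek}, we obtain $Z\le\gamma^{-Cp}M'$.

\paragraph{Replacing $M'$ by $M$.} By \eqref{eq:F}, $m_k(F)-g_k$ collects the matched pairs $l\ne k$ and the unmatched neurons outside $\pm\cC_k$. Lemma~\ref{lem:test}(ii) gives $\|m_k(F)-g_k\|\le\nu\sum_z\|z\|\le\nu Z^{1/p}$. Hence $Z\le\gamma^{-Cp}(M+s\nu^pZ)$. In both situations of Theorem~\ref{th:exact} we have $s\le N$, so the last term is at most $Z/2$ by \eqref{eq:small}.
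\end{proof}

\subsection{Proof of Lemma~\ref{lem:null}}\label{app:null}
\begin{proof}
We may assume $Z>0$. Grouping \eqref{eq:F} according to the matching gives $F=\za^\top\xb+F_1$, where
\[
F_1:=\sum_{k\in\cM}v_k^*P_k+\sum_{\text{unmatched }z}\pm|z^\top\xb|,\qquad P_k:=|(w_k+z_k)^\top\xb|-|w_k^\top\xb|.
\]
Let $S:=\bigcup_kS_k$, and let $c_i:=\sum_z|z_i|$ be the total residual on input $i\le d$. We will use the elementary bounds
\begin{equation}\label{eq:basic}
\|P_k\|_{L^2}\le\|z_k\|,\qquad|\partial_iP_k|\le|z_{k,i}|\ \ (i\notin S_k),\qquad|(\za)_i|\le c_i\ \ (i\notin S,\ i\le d),\qquad\|F_1\|_{L^2}\le Z^{1/p}.
\end{equation}

\medskip\noindent\textbf{Situation (a).} We work on the event of Lemma~\ref{lem:gen} with $r_0=0$, which depends on neither $f^*$ nor $p$. Rescale both networks by a common factor so that $Z=s$. For a large absolute constant $C_2$, put
\[
\varepsilon:=(\gamma\rho^{-1/p})^{C_2},\qquad\eta:=\varepsilon^{1/4}\sqrt s.
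\]
The hypothesis on $N$, with its constant chosen after $C_2$, ensures that $N\ge CL^4s/\varepsilon$. If $\Delta>\eta/10$, then $Z\le(10\varepsilon^{-1/4})^ps^{1-p/2}\Delta^p$. This inequality is invariant under the rescaling, and it gives the second alternative. So assume $\Delta\le\eta/10$.

\paragraph{$F$ is small at most points.} Consider the weights in \eqref{eq:F}. Set aside the nonzero entries of the $w_k$, the entries of each matched $u_{j(k)}$ in $S_k\cup\{d+1\}$, and the entries of $\za$ in $S\cup\{d+1\}$. These number at most $5s$. The $p$th powers of the remaining entries sum to at most $2Z=2s$. So at most $2s$ of them exceed $1$ in absolute value, and the rest have total mass at most $2s$. Lemma~\ref{lem:gen} with $m=7s$ and $R=2s$ gives
\begin{equation}\label{eq:tail}
\P(|F|>\eta)\le2\sqrt\varepsilon.
\end{equation}

\paragraph{Inputs with large residuals.} For $k\in\cM$, let $\zeta_k:=\|z_k\|/\sqrt{s_k}$. Form a list consisting of $c_1,\dots,c_d$ and $s_k$ copies of each $\zeta_k$. The $p$th powers of its entries sum to at most $Z$. For $T>0$, let $n(T)$ be the number of entries greater than $T$, and let $V(T)$ be the sum of the squares of the others. Call $k\in\cM$ \emph{heavy} if $\zeta_k>T$ and \emph{light} otherwise. Put
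\[
I:=\{i:c_i>T\}\cup\bigcup_{\text{heavy }k}S_k,\qquad\text{so that}\quad|I|\le n(T).
\]
Call any $k\le r$ \emph{good} if $\|(n_k)_{I^c}\|\ge\gamma$. If $k$ is not good, then $|G_k\setminus I|\le\kappa^2\gamma^2s_k$, so $|S_k\cap I|\ge s_k/(2\kappa)$. Therefore
\begin{equation}\label{eq:bad}
\sum_{k\text{ not good}}s_k\le2\kappa\rho\,n(T).
\end{equation}

\paragraph{The variance left after conditioning on $x_I$.} We claim that
\begin{equation}\label{eq:var}
\|F_1-\E[F_1\mid x_I]\|_{L^2}^2\le C\rho\,V(T).
\end{equation}
For light $k$, let $P_k'$ be $P_k$ minus its average over the variables $x_{S_k}$. Put $F_2:=\sum_{\text{light }k}v_k^*P_k'$. Let $i\notin I$. The average of a light $P_k$ does not depend on $x_i$ if $i\in S_k$, and $i\notin S_k$ for every heavy $k$. So \eqref{eq:basic} gives $|\partial_i(F_1-F_2)|\le c_i$. By the Gaussian Poincar\'e inequality, the conditional variance of $F_1-F_2$ given $x_I$ is at most $\sum_{i\notin I}c_i^2\le V(T)$.

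To bound $F_2$, expand in the orthonormal Hermite basis. For a multi-index $\mu$, write $|\mu|:=\sum_i\mu_i$ and $|\mu|_k:=\sum_{i\in S_k}\mu_i$. The function $P_k'$ retains exactly those coefficients $\hat P_k(\mu)$ with $|\mu|_k\ge1$. Since $\sum_k|\mu|_k\le\rho|\mu|$, Cauchy--Schwarz gives
\[
\hat F_2(\mu)^2\le\rho\sum_{\text{light }k:\ |\mu|_k\ge1}\frac{|\mu|}{|\mu|_k}\hat P_k(\mu)^2\le\rho\sum_{\text{light }k}\Big(1+\sum_{i\notin S_k}\mu_i\Big)\hat P_k(\mu)^2.
\]
Summing over $\mu$ and using \eqref{eq:basic},
\[
\|F_2\|_{L^2}^2\le\rho\sum_{\text{light }k}\Big(\|P_k\|_{L^2}^2+\sum_{i\notin S_k}\|\partial_iP_k\|_{L^2}^2\Big)\le2\rho\sum_{\text{light }k}s_k\zeta_k^2\le2\rho V(T).
\]
This proves \eqref{eq:var}.

\paragraph{The good measurements are small.} Define $b\in\R^d$ by $b_i:=\E[x_iF]$ for $i\notin I$ and $b_i:=0$ for $i\in I$, where $x_i$ now denotes a coordinate of $x$. Put
\[
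H^2:=\|b\|^2+\sum_{\text{good }k}\|m_k(F)\|^2,\qquad\lambda(x):=b^\top x+\sum_{\text{good }k}m_k(F)^\top\Lambda_k(x).
\]
Then $\E[\lambda F]=H^2$. By Lemma~\ref{lem:test}(iii), $\|\lambda\|_{L^4}\le AH$ with $A:=\sqrt\rho\,\gamma^{-C}$. The function $F-\E[F\mid x_I]-b^\top x$ is the component of $F_1-\E[F_1\mid x_I]$ orthogonal to the linear functions. So \eqref{eq:var} gives
\[
\|F-\E[F\mid x_I]\|_{L^2}\le H+C\sqrt{\rho V(T)}.
\]

Let $x'$ be obtained from $x$ by resampling the coordinates outside $I$. The function $\lambda$ is orthogonal to the affine functions of $x_I$. Lemma~\ref{lem:test}(iv), \eqref{eq:basic} and \eqref{eq:small} therefore give
\[
|\E[\lambda(x)F(x')]|=\big|\E\big[\E[\lambda\mid x_I]\,F_1\big]\big|\le\nu\sqrt s\,H\,s^{1/p}\le\eta H.
\]
By \eqref{eq:tail}, $|F(x)-F(x')|\le2\eta$ outside an event of probability at most $4\sqrt\varepsilon$. On that event, apply H\"older's inequality with exponents $4,4,2$. Since $\|F(x)-F(x')\|_{L^2}=\sqrt2\,\|F-\E[F\mid x_I]\|_{L^2}$, we obtain
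\[
H^2\le\eta H+\E[\lambda(x)(F(x)-F(x'))]\le3\eta AH+CAH\varepsilon^{1/8}\big(H+\sqrt{\rho V(T)}\big).
\]
For large $C_2$ we have $CA\varepsilon^{1/8}\le1/2$. Hence
\begin{equation}\label{eq:good}
\sum_{\text{good }k}\|m_k(F)\|^2\le\varepsilon_1\,(s+V(T)),\qquad\varepsilon_1:=\rho^2\gamma^{-C}\varepsilon^{1/4}.
\end{equation}

\paragraph{Integration over thresholds.} Let $W(t)$ be the sum of $s_k$ over those $k$ with $\|m_k(F)\|>t\sqrt{s_k}$. Then $M=\int_0^\infty pt^{p-1}W(t)\,dt$. Apply \eqref{eq:bad} and \eqref{eq:good} with $T=t/\sqrt{\varepsilon_1}$. Together with $W(t)\le s$, they give
\[
W(t)\le2\kappa\rho\,n(T)+\frac{V(T)}{T^2}+s\min\{1,T^{-2}\}.
\]
A list entry $c$ contributes $c^p$ to $\int pT^{p-1}n(T)\,dT$ and $\frac p{2-p}c^p$ to $\int pT^{p-3}V(T)\,dT$. Also, $\int pT^{p-1}\min\{1,T^{-2}\}\,dT\le2$. Since $Z=s$,
\[
M\le(2\kappa\rho+3)\,\varepsilon_1^{p/2}Z\le\rho^{2-C_2/8}\,\gamma^{(C_2/8-C)p}Z.
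\]
For large $C_2$ this is less than $\gamma^{C_1p}Z$, which is the first alternative.

\medskip\noindent\textbf{Situation (b).} We work on the event of Lemma~\ref{lem:gen} with $b_k=w_k$ for $k\le r$. The function $F$ has the required form with $m=0$ and $R:=\|\za\|_1+\sum_z\|z\|_1$. Here an unmatched planted neuron has zero perturbation in its own term, and appears as an additional term with $j>r$.

We have $|F|\le R\|\xb\|_\infty$, so the event $\|\xb\|_\infty>4\sqrt L$ contributes at most $CR^2/N$ to $\E F^2$. Integrating the tail bound of Lemma~\ref{lem:gen} from $\max\{10\Delta,R/\sqrt N\}$ to $4R\sqrt L$ gives
\begin{equation}\label{eq:L2}
\|F\|_{L^2}\le10\Delta+CL^{5/2}R/\sqrt N.
\end{equation}

To bound $R$, note that $\za=\E[\xb F]-\E[\xb F_1]$. By Bessel's inequality, the entries of $\E[\xb F]$ in $S\cup\{d+1\}$ have total mass at most $2\sqrt s\,\|F\|_{L^2}$. Likewise, the entries of $\E[xP_k]$ in $S_k$ have total mass at most $\sqrt{s_k}\|z_k\|$. The remaining entries of $\E[xP_k]$, and the terms from unmatched neurons, are bounded by the corresponding residual entries, using $\E[xG]=\E\nabla G$ and \eqref{eq:basic}. Since $s_k^{p/2}\le\sigma_k$,
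\[
\|\E[xF_1]\|_1\le\sum_z\|z\|_1+\sum_{k\in\cM}\sqrt{s_k}\|z_k\|\le Z^{1/p}.
\]
We also have $|\E F_1|\le Z^{1/p}$, and \eqref{eq:basic} bounds the other entries of $\za$. Altogether, $R\le2\sqrt s\,\|F\|_{L^2}+4Z^{1/p}$. Because $N\ge CL^5s$, inequality \eqref{eq:L2} becomes
\[
\|F\|_{L^2}\le20\Delta+CL^{5/2}Z^{1/p}/\sqrt N.
\]
By duality, Lemma~\ref{lem:test}(iii) gives $\sum_k\|m_k(F)\|^2\le\gamma^{-C}\|F\|_{L^2}^2$. H\"older's inequality then yields
\[
M\le s^{1-p/2}\Big(\sum_k\|m_k(F)\|^2\Big)^{p/2}\le\gamma^{-Cp}s^{1-p/2}\big(\Delta^p+N^{-p/2}Z\big).
\]
If $N\ge Q^{C/p}s^{2/p-1}$ with $C$ large enough, the term containing $Z$ is at most $\gamma^{C_1p}Z/2$. So either $M<\gamma^{C_1p}Z$ or $Z\le Q^Cs^{1-p/2}\Delta^p$.
\end{proof}

\subsection{Proof of Theorems~\ref{th:exact} and~\ref{th:stable}}\label{app:main}
\begin{proof}
Let $\Omega_p(f)\le\Omega_p(f^*)$, and take the matching given by Lemma~\ref{lem:cone}. The first alternative of Lemma~\ref{lem:null} is excluded, so the second holds. Since $\dist_p(f,f^*)\le Z$, this proves Theorem~\ref{th:stable}.

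If $f$ also interpolates the data, then $Z=0$. So all neurons are matched, with $v_{j(k)}=v_k^*$ and $u_{j(k)}=\pm w_k$. Then $f-f^*$ is an affine function with at most $s\le N$ nonzero coefficients that vanishes on the sample. Almost surely, every set of at most $N$ columns of $[\xb_1,\dots,\xb_N]^\top$ is linearly independent, so $f=f^*$. Thus every interpolant that is no more expensive than $f^*$ is a copy of $f^*$. Conversely, every copy interpolates the data and has the same path norm as $f^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Almost surely, $w_k^\top\xb_i\ne0$ for all $k$ and $i$. Collect the nonzero planted weights in a vector $w\in\R^s$. Near $w$ the activation patterns are constant, so the label vector is a linear function $Tw$ of these weights. If $Th=0$ for some $h\ne0$, then $w\pm th$ both interpolate for small $t$. By strict concavity, one of them has smaller $\ell^p$ path norm. So $T$ is injective whenever $f^*$ is a local minimizer. This proves the first statement.

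For the second, choose a small vector $h$ supported on $\supp(w_k)$ and not parallel to $w_k$. Replace neuron $k$ by two neurons with weights $w_k/2\pm h$ and output sign $v_k^*$. The activation patterns and the signs of the entries are unchanged. Hence the labels and $\Omega_1$ are unchanged, while $\Omega_0$ increases. The function changes by $v_k^*(|h^\top\xb|-|w_k^\top\xb|/2)_+$, which is nonzero somewhere on the kink of neuron $k$.

For the third, condition on the inputs. The labels of a network with $\Omega_0<s$ lie in the span of fewer than $s$ vectors, each obtained from a column of $[\xb_1,\dots,\xb_N]^\top$ by setting some entries to zero. All such label vectors therefore lie in a finite union $\mathcal U$ of subspaces of dimension less than $s$. Only finitely many maps $T$ occur as $w$ varies, and $T^{-1}\mathcal U$ is a null set whenever $T$ is injective. So, almost surely, if $f^*$ solves \eqref{opt} for some $0<p<1$, then its labels lie outside $\mathcal U$ and no interpolant is sparser.
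\end{proof}

\end{document}
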